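# An Explicit Deterministic K-Set Structure for Strict Streams in $O(k\log M+k\log^{1+\varepsilon}N)$ Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong $k$-set structure processes insertions and deletions, decides whether at most $k$ distinct items remain, and if so reports them with their frequencies. For strict streams over $N$ items with frequencies at most $M$, Ganguly and Majumder gave a deterministic structure of $O(k\log^2(MN))$ bits. For the same model and every fixed $\varepsilon>0$, we give an explicit deterministic structure of $O(k\log M+k\log^{1+\varepsilon}N)$ bits. This is optimal for all $k$ when $\log M\ge\log^{1+\varepsilon}N$. Another choice of parameters gives $k\log(MN)\,(\log N)^{o(1)}$ bits. After a one-time search for primes, in time polynomial in $MN$, an update takes time $2^{O((\log\log N)^3)}\log^{O(1)}M$, and a query takes $k$ times as long.

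## 1 Introduction

A server that opens and closes sessions for many clients may wish to know whether only a few clients still hold sessions, and which ones. If it is promised that at most $k$ clients remain, then $2k$ power sums modulo a prime identify them. Without the promise, the same power sums may come from a large population, and the decoded list may be false. A random fingerprint exposes a false list with high probability. Ruling it out with certainty has so far cost an extra logarithmic factor in space. In this paper, we remove most of that factor, and all of it when frequencies are large.

### 1.1 Data Streaming Model

A stream is a sequence of updates, each of which adds an integer to one coordinate of a frequency vector $f\in\mathbb Z^N$. Initially $f=0$. We consider *strict* streams, in which $0\le f_x\le M$ for every item $x$ at all times. We assume $M\ge2$ and $1\le k\le N$.

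Logarithms are to base 2. Space is measured in bits and includes working storage. Time is measured in bit operations on a random access machine.

### 1.2 *K*-set structure

We use the terminology of Ganguly and Majumder [9].

**Definition 1.** *A strong $k$-set structure supports four procedures.* Update *processes a stream update.* IsCard *decides whether $f$ has at most $k$ non-zero coordinates. When it does,* Count *returns their number and* Retrieve *returns their positions and values. A weak $k$-set structure omits* IsCard. □

### 1.3 Previous work on k-set structures

The main result of [9] is a deterministic strong $k$-set structure of $O(k\log^2(MN))$ bits. It keeps power sums at every level of a dyadic tree, and *Retrieve* takes $O(k^4\log(MN))$ field operations. The same paper obtains $O(k^2\log N+k\log M)$ bits by keeping power sums over the integers.

Ganguly [8] tests sparsity using lossless expanders. An optimal expander has order $k\log(N/k)$ right vertices, so this approach leads to $O(k\log(N/k)\log(MN))$ bits. When all frequencies are 0 or 1, a single counter implements *IsCard*, and $O(k\log N)$ bits suffice [6, 20].

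Smaller or faster structures are available if errors are allowed; see [17]. Feng and Woodruff [7] check a decoded candidate with a second sketch, under a cryptographic assumption. We know of no earlier deterministic strong structure with $o(k\log^2N)$ bits for $M=N$ and $\log N\le k\le\sqrt N$.

### 1.4 Contributions

For every integer $a$ with $1\le a\le(\log\log N)^{1/4}$, we construct a deterministic strong $k$-set structure for strict streams that uses
$$2^{O(a^3)}\,k\left(\log M+(\log N)^{1+O(1/a)}\right)$$
bits (Theorem 2). Two choices of $a$ are of interest.

- Constant $a$ gives $O(k\log M+k\log^{1+\varepsilon}N)$ bits. This matches the lower bound, for every $k$, once $\log M\ge\log^{1+\varepsilon}N$. The integer power sums of [9] match it once $\log M\ge k\log N$.
- The largest $a$ gives $k\log(MN)\,2^{O((\log\log N)^{3/4})}$ bits. For $k\le(MN)^{1-\Omega(1)}$, this is within a factor $(\log N)^{o(1)}$ of the lower bound.

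The worst-case update time is $2^{O((\log\log N)^3)}\log^{O(1)}M$, independently of $k$, and a query takes $k$ times as long. For example, if $M=N$ and $k=N^{\Omega(1)}$, the bounds of [9] change as follows.

| | Bits | *Update* time | *Retrieve* time |
|---|---|---|---|
| [9] | $O(k\log^2N)$ | $k^{1+o(1)}$ | $k^{4+o(1)}$ |
| This paper | $k\log^{1+o(1)}N$ | $k^{o(1)}$ | $k^{1+o(1)}$ |

For small $k$, the time bounds of [9] are better than ours.

The construction uses no random bits and no non-constructive tables. Its only preprocessing is to find $a+1$ primes and a root of unity, each of $O(\log(MN))$ bits.

### 1.5 Organization

Section 2 describes related problems, and Section 3 recalls the lower bounds. Section 4 reduces the problem to the construction of one integer matrix, which is carried out in Section 5. Section 6 concludes. The appendices contain two deferred proofs and the published results that they use.

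## 2 Related Problems

### 2.1 Neighborly Polytopes

We shall need a matrix whose kernel contains no non-zero vector with at most $k$ negative coordinates. The columns of such a matrix are the vertices of a $k$-neighborly polytope. The link between neighborliness and non-negative sparse recovery is due to Donoho and Tanner [5]. For a data structure, both the dimension and the length of the coordinates must be small.

Bangachev, Bresler, Kogan and Polyanskiy [2] study the corresponding trade-off between dimension and margin for retrieval embeddings. Their margins are $N^{-O(k)}$ in dimension $2k+1$, and inverse polynomial in dimension $O(k\log N)$ or $O(k^2)$. Theorem 1 below gives dimension $O(k)$ with explicit coordinates of $O(\log^{1+\varepsilon}N)$ bits.

### 2.2 Explicit Sparse Recovery

Several of our ingredients are known.

- Certifying a small support by a sum of squares underlies the rank test of [9], and also the embeddings in [2, 15].
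- Reducing a moment curve modulo a prime, to obtain small points in general position, goes back to Erdős (see [22]). For small integer matrices in sparse recovery, see [18].
- Geometrically weighted sums over the nodes of a tree are used for sparse recovery by Indyk and Price [14].
- Encoding a block and distributing its symbols along an expander follows Alon, Edmonds and Luby [1] and, over the reals, Indyk [13]. We analyze this step with the collision argument of Berinde et al. [3].

The main new steps are the conditioning bound of Lemma 4 and the reduction from large $k$ to small $k$ in Lemmas 7 and 8.

## 3 Lower Bounds

We compare our bounds with two facts from [9]. First, *Retrieve* must distinguish $\binom NkM^k$ vectors, so $\Omega(k\log(MN/k))$ bits are necessary. In particular, $\Omega(k\log M)$ bits are necessary for every $k$. Second, if frequencies may be negative and $k\le N/4$, then *IsCard* needs $\Omega(N)$ bits. The restriction to strict streams therefore cannot be dropped.

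## 4 *K*-set structure

The structure has two parts. One proposes a sparse candidate for $f$, and the other checks it.

### 4.1 Basic Properties

We write $\|v\|$ for the $\ell_1$ norm of a vector and $\|v\|_2$ for its Euclidean norm. For a matrix, $\|A\|$ is the largest $\ell_1$ norm of a column, so that $\|Av\|\le\|A\|\|v\|$. An integer matrix has *height* at most $H$ if $\|A\|\le2^H$.

**Definition 2.** *An integer matrix $A$ is a $k$-detector if $\|Av\|\ge\|v\|$ for every real vector $v$ with at most $k$ negative coordinates.* □

The number of positive coordinates of $v$ is unrestricted.

**Lemma 1.** *Let $\Psi$ be a $k$-detector, let $f\ge0$, and let $\tilde f$ have at most $k$ non-zero coordinates. Then $\Psi f=\Psi\tilde f$ if and only if $f=\tilde f$.*

*Proof.* The vector $f-\tilde f$ has at most $k$ negative coordinates, so $\|\Psi(f-\tilde f)\|\ge\|f-\tilde f\|$. □

### 4.2 Implementing k-sets

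The candidate comes from power sums and standard polynomial arithmetic.

**Lemma 2.** *After preprocessing in time $(MN)^{O(1)}$, one can maintain $O(k\log(MN))$ bits with worst-case update time $\log^{O(1)}(MN)$, so that the following holds. On request, a vector $\tilde f\in\{0,\ldots,M\}^N$ with at most $k$ non-zero coordinates is produced in time $k\log^{O(1)}(MN)$. If $f$ has at most $k$ non-zero coordinates, then $\tilde f=f$.*

*Proof.* See Appendix A. □

Alongside this, we keep the integer counters $\Psi f$. The matrix $\Psi$ is not stored. To *list* a column is to output a sequence of pairs (row, integer) such that, in each row, the integers add up to the entry of the column. An update to item $x$ is processed by listing column $x$.

To answer a query, we compute $\tilde f$ and subtract $\Psi\tilde f$ from the counters. We test whether all counters vanish, and then restore them. By Lemmas 1 and 2, they vanish exactly when $f$ has at most $k$ non-zero coordinates, and in that case $f=\tilde f$. Every counter has $O(H+\log(MN))$ bits, where $H$ bounds the height of $\Psi$. We have proved the following.

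**Lemma 3.** *Suppose that a $k$-detector with at least $N$ columns has $R$ rows and height at most $H$, and that its columns can be listed in time $\tau$ and space $S$. Put $h=H+\log(MN)$. Then there is a strong $k$-set structure for strict streams with $O((R+k)h+S)$ bits, update time $\tau h^{O(1)}$ and query time $(R+k\tau)h^{O(1)}$.* □

## 5 Constructing a k-detector

We may assume that $N$ exceeds a suitable absolute constant, since otherwise the identity matrix will do. Fix an integer $a$ with $1\le a\le(\log\log N)^{1/4}$. Let $T$ be the least even integer that is at least $(\log N)^{1/a}$, and put
$$L=T^a,\qquad \lambda=\lceil\log L\rceil .$$
Since $\log T\ge(\log\log N)^{3/4}$, we have
$$\log N\le L\le2\log N\qquad\text{and}\qquad(2\lambda^5)^a\le T. \tag{1}$$
Items are identified with strings of $L$ bits.

We first treat two special cases: small $k$, and vectors supported on a few long blocks. We then use detectors for small $k$ to turn an arbitrary input into a vector that is very nearly supported on a few long blocks.

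### 5.1 Detectors for small k

Integer power sums need many bits because their degree is large. We replace one variable of large degree by $a$ variables of small degree.

**Lemma 4.** *For all integers $s,\ell\ge1$, there is an $s$-detector with columns indexed by $\{0,1\}^\ell$, at most $2\cdot4^as$ rows, and height $O(a\,s^{1/a}\ell\log(2s))$.*

*Proof.* Let $D=\lceil(2s)^{1/a}\rceil$ and $n=D^a\ge2s$. Let $q$ be a prime between $2^\ell$ and $2^{\ell+1}$. Read $x\in\{0,1\}^\ell$ as an integer, and define
$$y_i(x)=x^{D^i}\bmod q\ \in\{0,\ldots,q-1\},\qquad 0\le i<a .$$
Let $w_x\in\mathbb Z^n$ have the coordinates $\prod_i y_i(x)^{e_i}$, for $0\le e_i<D$. These products are not reduced. Modulo $q$, the vector $w_x$ is $(1,x,\ldots,x^{n-1})$. Hence any $n$ or fewer of the $w_x$ are linearly independent. Their Gram determinant is a positive integer, so they span a parallelepiped of volume at least 1. Put $B=nq^{aD}$, so that $n\le B$ and $\|w_x\|_2\le B$.

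Let column $x$ of $A$ consist of the products $\prod_i y_i(x)^{e_i}$ with $0\le e_i\le2D-2$. There are at most $(2D)^a\le2\cdot4^as$ rows, and $\|A\|\le B^{O(1)}$.

Fix $v$ with at most $s$ negative coordinates, and let $\alpha=\|Av\|$. Every entry of $\sum_xv_xw_xw_x^{\mathsf T}$ is a coordinate of $Av$. Therefore
$$\Big|\sum_xv_x\langle\xi,w_x\rangle\langle\xi',w_x\rangle\Big|\le B\alpha\|\xi\|_2\|\xi'\|_2\qquad(\xi,\xi'\in\mathbb R^n). \tag{2}$$

*Closures are small.* For a set $X$ of columns, let $\operatorname{cl}(X)$ consist of those $x$ for which $w_x$ has Euclidean distance less than $B^{-2}$ from the span of $\{w_y:y\in X\}$. We claim that
$$|\operatorname{cl}(X)|\le2|X|\qquad\text{if }|X|\le n/2. \tag{3}$$
For empty $X$ this holds because $\|w_x\|_2\ge1$. Let $|X|=j\ge1$, and suppose that the closure contains $2j$ elements. The matrix of their vectors is at spectral distance less than $\sqrt{2j}\,B^{-2}$ from a matrix of rank at most $j$. So $j$ of its singular values are less than $\sqrt{2j}\,B^{-2}$, and the other $j$ are at most $\sqrt{2j}\,B$. The volume is then less than $(2j/B)^j\le1$, a contradiction.

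*The mass outside a closure.* Let $X$ be the set of negative coordinates of $v$. Sum (2), with $\xi=\xi'$, over an orthonormal basis of the orthogonal complement of $\{w_y:y\in X\}$. This gives
$$\sum_xv_x\operatorname{dist}\big(w_x,\operatorname{span}\{w_y:y\in X\}\big)^2\le B^2\alpha .$$
Every term is non-negative. Thus the part of $v$ outside $\operatorname{cl}(X)$ has norm at most $B^6\alpha$. By (3), $|\operatorname{cl}(X)|\le2s$.

*Shrinking the remaining set.* Suppose that $1\le|Y|\le n$, and that the part of $v$ outside $Y$ has norm at most $\mu$, where $\mu\ge\alpha$. As long as possible, remove an element of $Y$ whose vector is within distance $B^{-9}$ of the span of the other remaining vectors. Let $Y'$ be the set removed. The volume of the original set $Y$ satisfies
$$1\le\operatorname{vol}(Y)\le B^{-9|Y'|}B^{|Y|-|Y'|}.$$
Hence $|Y'|\le|Y|/10$, and $|\operatorname{cl}(Y')|\le|Y|/5$ by (3).

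Take $x\in Y\setminus\operatorname{cl}(Y')$. There are vectors $\xi,\xi'$ with $\langle\xi,w_x\rangle=\langle\xi',w_x\rangle=1$ such that:

- $\xi$ is orthogonal to the other vectors of $Y\setminus Y'$, and $\|\xi\|_2\le B^9$;
- $\xi'$ is orthogonal to the vectors of $Y'$, and $\|\xi'\|_2\le B^2$.

For this pair, the only term of (2) that comes from $Y$ is $v_x$. Thus $|v_x|\le B^{12}\alpha+B^{13}\mu$. It follows that the part of $v$ outside $Y\cap\operatorname{cl}(Y')$ has norm at most $B^{16}\mu$.

Start with $Y=\operatorname{cl}(X)$ and repeat this step. After $O(\log(2s))$ rounds the set is empty, so $\|v\|\le B^{O(\log(2s))}\alpha$. Multiplying $A$ by this fixed power of $B$ gives an $s$-detector. The height bound follows from $\log B=O(aD\ell)$. □

### 5.2 Vectors with few non-zero blocks

Consider vectors made of $2^{3L}$ blocks of $b$ coordinates each. Let $c_0$ be a sufficiently large absolute integer constant. Call a pair of positive integers $(K,b)$ *admissible* if
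$$K\le2^{\lambda^4}\text{ and }b=2^{c_0\lambda},\qquad\text{or}\qquad K\le2^{2L}\text{ and }b=2^{c_0\lambda^3}.$$

**Lemma 5.** *If $(K,b)$ is admissible, there is an integer matrix $A$ with $O(Kb)$ rows and height at most $T$ such that $\|Az\|\ge\|z\|$ for every real $z$ with at most $K$ non-zero blocks. Its columns can be listed in time and space $b^{O(1)}$.*

*Proof.* See Appendix B. □

### 5.3 The tree transform

Let $t=2^J$, and let $\rho,\Lambda,g$ be positive integers. Suppose that, for $0\le j\le J$, we have a $2^j$-detector $A_j$ on $\{0,1\}^\ell$ with at most $\rho2^j$ rows and height at most $\Lambda$. Put $G=2^{\Lambda+g+1}$, and stack these matrices with decreasing weights:
$$\Phi v=\Big(G^{J+1}\sum_xv_x,\ \ G^JA_0v,\ \ G^{J-1}A_1v,\ \ldots,\ A_Jv\Big).$$
The matrix $\Phi$ has at most $2\rho t$ rows, and $\|\Phi\|\le2G^{J+1}$. The fewer negative coordinates $v$ has, the shorter is the significant part of $\Phi v$.

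**Lemma 6.** *Suppose that $v$ has $s\le t$ negative coordinates. Then $\|\Phi v\|\ge\|v\|$. The coordinates of $\Phi v$ after the first $1+4\rho s$ have total norm at most $2^{-g}\|\Phi v\|$.*

*Proof.* If $s\ge1$, take the least $j$ with $2^j\ge s$. If $s=0$, take $j=-1$, and regard the first coordinate as part $-1$ of the stack. In both cases, part $j$ has norm at least $G^{J-j}\|v\|$, and it ends within the first $1+4\rho s$ coordinates. The later parts have total norm at most $2G^{J-j-1}2^\Lambda\|v\|=2^{-g}G^{J-j}\|v\|$. □

Now let $v$ be indexed by $\Omega\times\{0,1\}^\ell$, for a finite set $\Omega$. Cut the $\ell$ bits into $m$ digits of equal length. Each $\omega\in\Omega$ then has a tree of depth $m$, whose nodes at depth $i$ are the prefixes of $i$ digits.

For a node $u$, let $v^u\in\mathbb R^{\{0,1\}^\ell}$ agree with $v$ on the leaves below $u$ and vanish elsewhere. Put $W=G^{J+2}$, so that $W\ge2^{g+1}\|\Phi\|$. The *tree transform* $z=Zv$ has, for each node $u$, the component
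$$z_u=W^{m-\operatorname{depth}(u)}\,\Phi v^u .$$
Since $\|Z\|\le2W^m\|\Phi\|\le W^{m+1}$, the height of $Z$ is at most
$$(m+1)(J+2)(\Lambda+g+1). \tag{4}$$
The same matrix $\Phi$ is used at every node. So every internal node $p$ satisfies
$$\sum_{u\text{ child of }p}z_u=z_p/W. \tag{5}$$

Let $s_u$ be the number of negative coordinates of $v^u$. Call $u$ *heavy* if $s_u>t$, and *light* otherwise. Call $u$ *visible* if it is a child of a heavy node, or a root with $v^u\ne0$. Leaves are light. Hence, if $v$ has at most $k$ negative coordinates, there are at most $mk/t$ heavy nodes.

Keeping all the coordinates of all heavy nodes would lose a factor $m$. The next lemma uses (5) to avoid this loss.

**Lemma 7.** *Suppose that $v$ has at most $k$ negative coordinates, and let $z=Zv$. Then $\|z\|\ge\|v\|$. Moreover, the visible nodes can be given integers $e_u\ge0$ with the following properties.*

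*(a) $\sum_ue_u\le12\rho k$, and $e_u=0$ whenever $s_u=0$.*

*(b) Let $z'$ keep the first $1+e_u$ coordinates of $z_u$ at each visible node $u$, and be zero elsewhere. Then $\|z-z'\|\le2^{2-g}\|z\|$.*

*Proof.* Every ancestor of a heavy node is heavy. So the light visible nodes have disjoint sets of leaves, and these sets cover the support of $v$. Applying Lemma 6 at these nodes gives $\|z\|\ge\|v\|$.

There are three kinds of visible nodes.

1. If $u$ is light, let $e_u=4\rho s_u$. These numbers add up to at most $4\rho k$.
2. If $u$ is heavy, and is a root or has a heavy sibling, let $e_u=2\rho t$, so that all of $z_u$ is kept. The forest of heavy nodes has at most $k/t$ leaves, and hence at most $2k/t$ maximal non-branching paths. The nodes of this kind are the tops of those paths. They contribute at most $4\rho k$.
3. If $u$ is the only heavy child of its parent, let $e_u$ be the largest $e_{u'}$ among its siblings $u'$. A light node is a sibling of at most one such $u$. These nodes also contribute at most $4\rho k$.

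This proves (a). For (b), we bound the three parts of $z$ that are discarded.

An invisible node with a non-zero component is a proper descendant of a light visible node $u$. If $u$ has depth $i$, its proper descendants have total norm at most
$$\sum_{i'>i}W^{m-i'}\|\Phi\|\|v^u\|\le\frac{2\|\Phi\|}{W}\,W^{m-i}\|\Phi v^u\|\le2^{-g}\|z_u\|.$$
Summing over $u$ gives at most $2^{-g}\|z\|$.

By Lemma 6, the coordinates discarded at nodes of the first kind have total norm at most $2^{-g}\|z\|$.

Finally, let $u$ be of the third kind, with parent $p$. By (5), $z_u=z_p/W-\sum_{u'}z_{u'}$, where $u'$ runs over the siblings of $u$. Since $e_u\ge e_{u'}$, the coordinates discarded at $u$ have norm at most
$$\|z_p\|/W+2^{-g}\sum_{u'}\|z_{u'}\|.$$
Different nodes of the third kind have different parents. So these bounds add up to at most $2\cdot2^{-g}\|z\|$. □

### 5.4 From small k to large k

All visible nodes other than roots lie one digit below a heavy node. Thus the tree transform replaces a problem on long strings by a few problems on much shorter strings. We repeat it until the digits are single bits.

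**Lemma 8.** *Let $t$ be a power of two, and let $\rho,\kappa$ be positive integers, with $\rho,t\le2^{\lambda^4}$. Suppose that, for every $s\le t$ and every $\ell\in\{T,T^2,\ldots,T^a\}$, there is an $s$-detector on $\{0,1\}^\ell$ with at most $\rho s$ rows and height at most $\kappa\ell$. Let $k>t$, and suppose that $((15\rho)^ak,\,b)$ is admissible and $t\ge2Tb$. Then, for each of these $\ell$, there is a $k$-detector on $\{0,1\}^\ell$ with $O((15\rho)^ak)$ rows and height at most $T^2\kappa\ell$.*

*Proof.* Let $\ell=T^i$, and put $k_j=(15\rho)^{i-j}k$ for $0\le j\le i$. We define index sets $\Omega_i,\ldots,\Omega_1$ below, starting from a single point $\Omega_i$.

For $j\ge1$, let $\mathcal V_j$ be the class of vectors on $\Omega_j\times\{0,1\}^{T^j}$ that have at most $k_j$ negative coordinates and are supported on at most $Tk_j/t$ trees. Since $k>t$, the class $\mathcal V_i$ contains every vector with at most $k$ negative coordinates. Let $\mathcal V_0$ be the class of vectors with at most $k_0/b$ non-zero blocks of length $b$.

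Let $Z_j$ be the tree transform on $\Omega_j\times\{0,1\}^{T^j}$, with $\Lambda=\kappa T^j$ and a parameter $g=g_j$ chosen later. We take $m=2T$ digits if $j\ge2$, and $m=T$ digits if $j=1$. The index sets do not depend on $g_j$. We claim that, with a fixed indexing of the output of $Z_j$, the vector $z'$ of Lemma 7 satisfies
$$v\in\mathcal V_j\quad\Longrightarrow\quad z'\in\mathcal V_{j-1}. \tag{6}$$

*The case $j\ge2$.* Give each root a formal parent of its own. Let $\Omega_{j-1}$ consist of all internal nodes and all formal parents, so that $|\Omega_{j-1}|\le2^{T^j}|\Omega_j|$. Index a coordinate of $z_u$ by the parent of $u$, together with a string of $T^{j-1}$ bits. The first half of the string is the last digit of $u$ (zero for a root). The second half names the row of $\Phi$. It is long enough, because $\log(2\rho t)\le2\lambda^4+1\le T/2$. Unused indices hold zeros.

There are at most $Tk_j/t$ visible roots and at most $2Tk_j/t$ heavy nodes. So $z'$ is supported on at most $3Tk_j/t\le Tk_{j-1}/t$ of the new trees.

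At a visible node with $s_u=0$, only the first coordinate is kept, and it is non-negative. At most $k_j+2Tk_j/t\le2k_j$ visible nodes have $s_u>0$. Hence $z'$ has at most $2k_j+12\rho k_j\le k_{j-1}$ negative coordinates.

*The case $j=1$.* The trees are now binary, so at most $3Tk_1/t\le3k_1/b$ nodes are visible. Cut each $z_u$ into consecutive blocks of length $b$, padding with zeros. The kept part of $z_u$ meets at most $1+e_u/b$ blocks. Thus $z'$ has at most $(3+12\rho)k_1/b\le k_0/b$ non-zero blocks. The total number of blocks is at most $|\Omega_1|\,2^{T+1}\cdot2\rho t\le2^{3L}$. This proves (6).

We now construct integer matrices $\Psi_j$, of height at most $H_j$, such that $\|\Psi_jv\|\ge\|v\|$ on $\mathcal V_j$. Lemma 5, with $K=\lfloor k_0/b\rfloor$, gives $\Psi_0$ with $O(k_0)$ rows and $H_0=T$. Given $\Psi_{j-1}$, set
$$g_j=H_{j-1}+4,\qquad\Psi_j=2\,\Psi_{j-1}Z_j .$$
For $v\in\mathcal V_j$ and $z=Z_jv$, Lemma 7 and (6) give
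$$\|\Psi_{j-1}z\|\ge\|z'\|-2^{H_{j-1}}\|z-z'\|\ge\Big(1-\frac14-\frac14\Big)\|z\|\ge\frac12\|v\|,$$
as required.

By (4) and $J\le\lambda^4$, we may take $H_j=\lambda^5T(\kappa T^j+H_{j-1})$. Induction gives $H_j\le(2\lambda^5)^j\kappa T^{j+1}$. By (1), $H_i\le T^2\kappa\ell$. The matrix $\Psi_i$ has as many rows as $\Psi_0$, and is the desired detector. □

### 5.5 Space and time complexity

Lemma 5 needs blocks of length $2^{c_0\lambda^3}$ to handle arbitrary $K$. Lemma 4 is too expensive for $s$ of that size. We therefore apply Lemma 8 twice.

**Theorem 1.** *For $1\le a\le(\log\log N)^{1/4}$ and $k\le N$, there is a $k$-detector with $N$ columns, $2^{O(a^3)}k$ rows, and height at most $H=(\log N)^{1+O(1/a)}$. Given $a$ suitable primes of $O(\log N)$ bits, its columns can be listed in time $2^{O((\log\log N)^3)}$ and space $O(a^2H+ak)$.*

*Proof.* Let $b_1=2^{c_0\lambda}$ and $b_2=2^{c_0\lambda^3}$. Put $t_1=b_1^c$ and $t_2=b_2^c$, where the absolute integer constant $c\ge3$ is so large that $b^c$ bounds the space in Lemma 5. Then $t_1\ge2Tb_1$ and $t_2\ge2Tb_2$. For each $\ell\in\{T,\ldots,T^a\}$, we build $s$-detectors in three ranges.

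1. For $s\le t_1$, we have $s^{1/a}\le T^{O(1)}$. Lemma 4 gives at most $\rho_1s$ rows, where $\rho_1=2\cdot4^a$, and height at most $\kappa\ell$, where $\kappa=T^{O(1)}$.
2. For $t_1<s\le t_2$, apply Lemma 8 with $t_1$ and $b_1$. This is allowed because $(15\rho_1)^at_2\le2^{\lambda^4}$. For all $s\le t_2$, we now have at most $\rho_2s$ rows, where $\rho_2=2^{O(a^2)}$, and height at most $T^2\kappa\ell$.
3. For $t_2<s\le N$, apply Lemma 8 with $t_2$ and $b_2$. This is allowed because $(15\rho_2)^aN\le2^{2L}$. It gives $2^{O(a^3)}s$ rows and height at most $T^4\kappa\ell$.

Take $s=k$ and $\ell=L$, and keep $N$ columns. The height is at most $H=T^4\kappa L=(\log N)^{1+O(1/a)}$. Lemma 4 needs one prime for each of the $a$ lengths.

It remains to list the columns. In the first range, we evaluate the products in Lemma 4 one at a time, in total time $L^{O(1)}$ and space $O(H)$.

A column of a product of matrices is listed depth first. Each pair produced by one factor selects a column of the next factor, which is listed in turn and scaled. A column of a tree transform involves at most $2T+1$ nodes, with $J+2$ parts of $\Phi$ at each. So, if the given detectors are listed in time $\tau$, the detector of Lemma 8 is listed in time $(L^{O(1)}\tau)^ab^{O(1)}$. This is $L^{O(a)}$ in the second range. In the third it is $L^{O(a^2)}2^{O(\lambda^3)}=2^{O(\lambda^3)}$.

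The recursion has depth $O(a^2)$, and each level holds $O(H)$ bits of indices and numbers. In addition, at most $a+1$ listings from Lemma 5 are in progress at once. A listing with block length $b_i$ takes at most $t_i$ bits, and it occurs only if $k>t_i$. These listings therefore use $O(ak)$ bits. □

**Theorem 2.** *For every integer $a$ with $1\le a\le(\log\log N)^{1/4}$, there is a deterministic strong $k$-set structure for strict streams that uses*
$$2^{O(a^3)}\,k\left(\log M+(\log N)^{1+O(1/a)}\right)$$
*bits. Initialization takes time $(MN)^{O(1)}$. Procedure* Update *takes worst-case time $U=2^{O((\log\log N)^3)}\log^{O(1)}M$. Procedures* IsCard, Count *and* Retrieve *take time $O(kU)$. In particular, the space can be made*

*(a) $O(k\log M+k\log^{1+\varepsilon}N)$ for any fixed $\varepsilon>0$, or*

*(b) $k\log(MN)\,2^{O((\log\log N)^{3/4})}$.*

*Proof.* Combine Theorem 1 with Lemma 3. The primes of Theorem 1 are smaller than $2^{L+1}\le2N^2$, and are found by trial division.

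For (a), take $a$ to be a sufficiently large constant multiple of $1/\varepsilon$. For the finitely many $N$ that are too small for this $a$, store $f$ itself. For (b), take $a=\lfloor(\log\log N)^{1/4}\rfloor$. □

## 6 Conclusions

For strict streams, a deterministic strong $k$-set structure needs only $(\log N)^{o(1)}$ times the $O(k\log(MN))$ bits of the power-sum weak structure. When $\log M\ge\log^{1+\varepsilon}N$ for a fixed $\varepsilon>0$, its space complexity is $\Theta(k\log M)$. We have not determined whether $O(k\log N)$ bits suffice when $M$ is polynomial in $N$. Our update time is also not polylogarithmic. For constant $a$, the only obstacle to this is the degree of the explicit expanders used in Lemma 5.

## A Proof of Lemma 2

Let $2^\beta$ be the least power of two exceeding $8MN$. By Linnik's theorem [19], the least prime $p\equiv1\pmod{2^\beta}$ is $2^{O(\beta)}$. Exhaustive search finds $p$, and an element $\zeta\in\mathbb F_p$ of order $2^\beta$, in time $(MN)^{O(1)}$ and space $O(\beta)$.

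We maintain the power sums $\sum_xf_x\zeta^{xr}$ for $0\le r<2k$. They are the first $2k$ coefficients of
$$F(X)=\sum_x\frac{f_x}{1-\zeta^xX}.$$
We use fast multiplication, division and the fast Euclidean algorithm [10]. On polynomials of degree $O(k)$, each takes $k\log^{O(1)}(2k)$ field operations and stores $O(k)$ field elements.

*Updates.* Collect $k$ updates in a buffer. Add their $k$ fractions in pairs, then the resulting sums in pairs, and so on, keeping only the current round. Expand the final fraction to $2k$ terms, and add these to the power sums. With a second buffer, this work is spread over the next $k$ updates. A query first processes both buffers.

*The candidate.* Suppose that $f$ has at most $k$ non-zero coordinates. Then $F$ is a proper fraction whose denominator has degree at most $k$. The fast Euclidean algorithm recovers it from the $2k$ coefficients. Since $p>M$, reversing the denominator gives $\prod_{f_x\ne0}(X-\zeta^x)$.

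We find the exponents one bit at a time, following [21]. Suppose that all exponents in a factor are congruent to $e$ modulo $2^i$. Its greatest common divisor with
$$X^{2^{\beta-i-1}}-\zeta^{e2^{\beta-i-1}}$$
collects exactly the exponents congruent to $e$ modulo $2^{i+1}$. The power of $X$ is computed by repeated squaring modulo the factor. There are $\beta$ rounds, and in each round the non-constant factors have total degree at most $k$.

The frequencies are the coefficients in the partial fraction expansion of $F$. They are obtained by evaluating the numerator, and the derivative of the denominator, at the points $\zeta^{-x}$. Multipoint evaluation on groups of $\lceil k/\log(2k)\rceil$ points does this with $O(k)$ field elements of storage.

For arbitrary $f$, we run the same procedure. If a step fails, or if the result is not a list of at most $k$ items with frequencies in $\{1,\ldots,M\}$, we return $\tilde f=0$. □

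## B Proof of Lemma 5

We use Facts 1–3 of Appendix C.

*Codes.* For even $d$, call an integer $d\times(d/2)$ matrix $C$ a *$\Delta$-code* if its entries are at most $2d^3$ in absolute value and, for all $y$,
$$\|Cy\|\ge2\|y\|\qquad\text{and}\qquad\sqrt d\,\|Cy\|_2\le\Delta\|Cy\|. \tag{7}$$
Let the columns of $Q$ be an orthonormal basis of a subspace of dimension $d/2$ and distortion $\Delta$. Let $C$ be an integer matrix within 1 of $d^3Q$ in each entry. Then $\|(C-d^3Q)y\|_2\le d\|y\|_2$. This gives $\|Cy\|\ge\frac12d^3\|Qy\|$ and $\|Cy\|_2\le2d^3\|y\|_2$, so $C$ is a $4\Delta$-code. Fact 3 now has two consequences.

- For $d\le2^{O(\lambda^3)}$, a $2^{O(\log^2\lambda)}$-code can be computed in time $d^{O(1)}$.
- For $d\le\lambda^{1/3}$, an $O(1)$-code can be found in time $d^{O(d^2)}\le2^\lambda$ by trying all matrices. It suffices to check (7) at the vertices of the polytope $\{y:\|Cy\|\le1\}$.

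*One step.* Take a $(K,\delta)$-expander of degree $d$ whose left vertices are the blocks, and a $\Delta$-code $C$ with $\Delta\sqrt\delta\le1/4$. Suppose first that blocks have length $d/2$. Place the $d$ coordinates of $Cz_x$ on the $d$ edges of block $x$. At each right vertex, output the sum over its edges.

Let $z$ have at most $K$ non-zero blocks. Order these by decreasing $\mu_x=\|Cz_x\|$, and order their edges accordingly. Call an edge a *collision* if an earlier edge has the same right end. Let $\delta_xd$ be the number of collisions at block $x$.

By expansion, the first $j$ of the numbers $\delta_x$ add up to at most $\delta j$, for each $j$. Summation by parts gives $\sum\delta_x\mu_x\le\delta\sum\mu_x$. By (7) and the Cauchy–Schwarz inequality, the values on collisions have total absolute value at most
$$\sum_x\sqrt{\delta_xd}\,\|Cz_x\|_2\le\Delta\sum_x\sqrt{\delta_x}\,\mu_x\le\Delta\sqrt\delta\sum_x\mu_x\le\frac14\sum_x\mu_x .$$
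Each right vertex has at most one edge that is not a collision. Hence the output has norm at least $\frac12\sum\mu_x\ge\|z\|$.

If the block length $b$ is a multiple of $d/2$, apply this map separately to each of the $2b/d$ segments of the blocks. The output has one block of length $2b/d$ for each right vertex, and at most $Kd$ of these blocks are non-zero. The matrix of the step has height $O(\log d)$, and at most $d$ non-zero entries in each column.

*Three steps.* Put $\delta_0=2^{-\lceil\log\lambda\rceil^3}$. The codes of the first kind satisfy $\Delta\sqrt{\delta_0}\le1/4$. We compose three steps, padding with zero blocks when necessary.

1. Use Fact 1 with $\delta_0$ and a code of the first kind. The degree is $d_1=2^{O(\lambda)}$. With $K_1=Kd_1$, there are now at most $K_1^2$ blocks, of which at most $K_1$ are non-zero.
2. Use Fact 2 with $\delta_0$ and a code of the first kind. Since $\log K_1=O(L)$, the degree is $d_2=2^{O(\lambda^3)}$. If $K\le2^{\lambda^4}$, then $d_2=2^{O(\log^9\lambda)}\le2^\lambda$. With $K_2=K_1d_2$, there are now $O(K_2/\delta_0)$ blocks, of which at most $K_2$ are non-zero.
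3. Use Fact 2 with a small absolute constant $\delta$. The degree is $d_3=2^{O((\log\log\lambda)^3)}\le\lambda^{1/3}$, so an $O(1)$-code is available. There are now $O(K_2d_3)$ blocks.

For large enough $c_0$, admissibility ensures that $d_1d_2d_3$ divides $b$. The final blocks have length $8b/(d_1d_2d_3)$, so the number of rows is $O(Kb)$. The height is $O(\lambda^3)\le T$. Computing the codes and following the edges takes time and space $b^{O(1)}$. □

## C Review of expanders and almost Euclidean subspaces

A bipartite graph of left degree $d$ is a *$(K,\delta)$-expander* if every set of $j\le K$ left vertices has at least $(1-\delta)dj$ neighbors. In Facts 1 and 2, the graph has $n\ge K$ left vertices, $0<\delta\le1/2$, and $d$ is a power of two. Any given neighbor of a left vertex can be computed deterministically in time polynomial in $\log n$ and $1/\delta$.

**Fact 1** (Guruswami, Umans and Vadhan [12], with their parameter $\alpha=1$). *There is such a $(K,\delta)$-expander with $d=(\log(2n)/\delta)^{O(1)}$ and at most $d^2K^2$ right vertices.*

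**Fact 2** (Capalbo, Reingold, Vadhan and Wigderson [4], Theorem 7.3, in the language of graphs). *There is such a $(K,\delta)$-expander with $\log d=O\big(\log^3(\log(4n/K)/\delta)\big)$ and $O(Kd/\delta)$ right vertices.*

The *distortion* of a subspace of $\mathbb R^d$ is the largest value of $\sqrt d\,\|y\|_2/\|y\|$ over its non-zero vectors.

**Fact 3.** *For even $d$, there is a subspace of dimension $d/2$ with distortion $O(1)$ (Kashin [16]). A subspace of dimension $d/2$ with distortion $(\log d)^{O(\log\log\log d)}$ can be constructed deterministically in time polynomial in $d$ (Guruswami, Lee and Razborov [11]).*
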